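# Proving ergodicity on lossless expanders by counting resonances

Claude

*Autonomous unpublished manuscript*

## Abstract

A site with $M$ resonant neighbours is expected to belong to an eigenstate occupying at least about $1+M$ sites. We show that, for a class of deterministic hopping matrices, this lower bound can be raised to a fixed fraction of all $N$ sites. The class consists of bounded-degree expanders in which small sets of sites share few neighbours, and the only randomness is independent box disorder on the sites. If a one-step resonance count exceeds an explicit threshold throughout an energy window holding a positive fraction of the levels, the mean participation entropy in that window is $\ln N-O(1)$. For unit hopping, large degree $d$ and $d^{o(1)}$ shared neighbours per site, this covers the bulk of the spectrum up to disorder $(1-o(1))\,d\ln d$, a range that cannot be enlarged by more than a factor $e+o(1)$. The condition on shared neighbours cannot be dropped: we construct expanders with arbitrarily large $M$ on which the mean entropy in the middle of the band is bounded by an absolute constant.

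## 1 Introduction

Whether the eigenstates of a disordered system spread through it is commonly decided by counting resonances, that is, pairs of sites whose hopping exceeds their energy mismatch [1]. Kutlin and Vanoni [2] asked what such a count says about observables at finite size. Their main observable is the participation entropy $S(\psi)=-\sum_x\psi(x)^2\ln\psi(x)^2$, or equivalently the support set volume $\Omega=e^S$. They start from the usual estimate

$$\Omega\gtrsim 1+M, \tag{1}$$

where $M$ is the number of direct resonances of a site. They then refine it with a self-consistent criterion built on the addition of one site to the system. That criterion needs the distribution of the dressed hopping, which on sparse graphs they obtain by exact diagonalization.

It is therefore natural to ask how much can be deduced from the bare count alone. On a graph of bounded degree, $M$ does not grow with $N$, so Eq. (1) cannot distinguish a localized state from an extended one. Yet the delocalized phase on sparse random graphs is predicted to be ergodic [3].

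Rigorous results cover part of this gap. On the infinite tree of large degree $d$, with unit hopping and on-site energies uniform in $[-w,w]$, the transition lies at $w\simeq2d\ln d$ [4]. Aizenman and Warzel [5] proved that rare resonances produce continuous spectrum on trees. On finite, locally tree-like expanders, Anantharaman and Sabri [6] proved quantum ergodicity at weak disorder, which does not determine $\Omega$. The support bounds of Ref. [7] are controlled by the girth. For random regular graphs, Liu and Lopatto [8] located a mobility edge using intensities averaged over an energy window, and Ref. [9] obtains GOE statistics and conditionally Gaussian eigenvector components at sufficiently weak disorder. Both use the randomness of the graph. To our knowledge, $S\simeq\ln N$ has not been proved at fixed on-site disorder for any explicit family of bounded-degree graphs.

Our main result, Theorem 1, is a resonance condition that implies $S=\ln N-O(1)$ on average over an energy window holding a positive fraction of the levels. This is what we mean by ergodicity below. The theorem applies to every bounded-degree expander whose small sets share few neighbours, and the graph need not be random or locally a tree. In this setting Eq. (1) improves to $\Omega\gtrsim N$, the largest possible order.

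Section 2 recalls the site-addition equations and describes the graphs. Section 3 states the resonance condition. Section 4 evaluates it for regular graphs, bounds how much it could be improved, and compares it with the criterion of Ref. [2]. Section 5 constructs expanders on which even Eq. (1) fails. The main theorem is proved in Sec. 6, and Sec. 7 concludes.

## 2 Background and motivation

### 2.1 Site addition and spectral averaging

We consider the $N\times N$ Hamiltonian $H=\operatorname{diag}(\varepsilon_x)+V$, where $V$ is deterministic, real and symmetric, with zero diagonal. The $\varepsilon_x$ are independent, and each is uniform on a closed interval $J_x$ of length $2w$. The usual choice is $J_x=[-w,w]$; other centres describe an arbitrary background potential. Angular brackets denote the disorder average, and $\ln_+t=\max(\ln t,0)$.

Almost surely, the spectrum is simple and, at a fixed $E$, every principal submatrix of $H-E$ is invertible. Indeed, the discriminant and these determinants are nonzero polynomials in the $\varepsilon_x$. For eigenpairs $(\lambda_j,\psi_j)$ and an interval $I$, put

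$$\nu(I)=\frac1N\big\langle\#\{j:\lambda_j\in I\}\big\rangle,\qquad \bar S_I=\frac1{N\nu(I)}\Big\langle\sum_{\lambda_j\in I}S(\psi_j)\Big\rangle. \tag{2}$$

Let $G=(H-E)^{-1}$, and let $G^{(x)}$ be the resolvent with site $x$ removed, extended by zeros. Denote by $v$ the hopping vector of $x$, by $E_n$ the levels of the reduced system, and by $v_n$ the components of $v$ in its eigenbasis. The $v_n$ are the dressed hoppings. The quantities

$$T_x(E)=E+v^{\mathsf T}G^{(x)}v=E-\sum_n\frac{v_n^2}{E-E_n},\qquad \phi_x=e_x-G^{(x)}v \tag{3}$$

do not depend on $\varepsilon_x$. They satisfy $(H-E)\phi_x=(\varepsilon_x-T_x)e_x$, and block inversion gives

$$G=G^{(x)}+G_{xx}\,\phi_x\phi_x^{\mathsf T},\qquad G_{xx}=\frac1{\varepsilon_x-T_x},\qquad T_x'(E)=\sum_y\phi_x(y)^2. \tag{4}$$

The size-increment equations of Ref. [2, Sec. 6.1] follow. The levels with nonzero weight on $x$ solve $T_x(E)=\varepsilon_x$, and their occupation of $x$ is $1/T_x'=dE/d\varepsilon_x$. Changing variables from $\varepsilon_x$ to $E$ gives the spectral averaging formula [10]: for any $F\ge0$,

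$$\Big\langle\sum_j\psi_j(x)^2F\big(\lambda_j,\psi_j(x)^2\big)\Big\rangle=\frac1{2w}\int dE\,\big\langle\chi_x\,F(E,1/T_x')\big\rangle, \tag{5}$$

where $\chi_x$ is the indicator of $T_x(E)\in J_x$. A lower bound on $T_x'$ at fixed energy is thus a lower bound on the entropy.

### 2.2 Shared neighbours

A resonance can be spoiled by interference when its target is also coupled to other occupied sites. The following assumptions limit how often this happens. Write $x\sim y$ if $V_{xy}\ne0$. Let $\Gamma(Z)$ be the set of sites, inside or outside $Z$, that have a neighbour in $Z$.

**(G1)** Every degree is at most $d$, and $\tau\le|V_{xy}|\le1$ on the edges.

**(G2)** If $|Z|\le\alpha N$, then $\sum_{x\in Z}\deg x-|\Gamma(Z)|\le k|Z|$.

**(G3)** If $|Z|\le N/2$, then at least $h|Z|$ edges leave $Z$.

Here $d\ge3$, $k\ge1$, $0<\alpha\le1$ and $\tau,h>0$ do not depend on $N$. The number $k$ bounds the shared neighbours per site. Regular graphs satisfying (G2) with $k\ll d$ are called lossless expanders.

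For every $k>1$, a random $d$-regular graph satisfies (G2) and (G3), for some $\alpha$ and $h$, with probability tending to one [11]. For every $\zeta>0$ and large $d$, Ref. [12] constructs explicit $d$-regular graphs satisfying (G2) with $k=\zeta d$. Adding the edges of an explicit expander of degree at most $d_0$ ensures (G3) and increases $k$ by at most $d_0$.

## 3 Resonance condition for ergodicity

We count resonances by summing the first-order amplitudes on the neighbours of a site, with the denominators cut off at $\eta$:

$$M_\eta(E)=\min_x\sum_y\Big\langle\frac{|V_{xy}|}{\max\{|E-\varepsilon_y|,\eta\}}\Big\rangle. \tag{6}$$

This involves only the bare hopping.

**Theorem 1.** *Assume (G1)–(G3). Let $I$ be an interval, let $W$ bound $|E-\varepsilon|$ for all $E\in I$ and $\varepsilon\in\bigcup_xJ_x$, and let $0<\delta\le1$. Suppose that each $E\in I$ satisfies at least one of the conditions*

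*(a) $M_W(E)\ge1+2k/W+\delta$,*

*(b) $M_\eta(E)\ge1+\delta$, where $\eta=300\,\delta^{-2}(k+\ln d)$.*

*Then there is $C=C(d,\tau,k,\alpha,h,w,W,\delta)$ such that, for every $N$,*

$$\frac1N\Big\langle\sum_{\lambda_j\in I}\sum_x\psi_j(x)^2\ln_+\!\big(N\psi_j(x)^2\big)\Big\rangle\le C|I|. \tag{7}$$

*In particular, if $\nu(I)>0$,*

$$\ln N-\frac{C|I|}{\nu(I)}\le\bar S_I\le\ln N. \tag{8}$$

Equation (8) follows from Eq. (7) because $\ln N-S(\psi)=\sum_x\psi(x)^2\ln(N\psi(x)^2)\ge0$. By Markov's inequality, the expected number of eigenstates in $I$ with $\Omega<e^{-L}N$ is at most $C|I|N/L$.

The proof sets two facts against each other. First, when the count exceeds the threshold, a small set of large amplitudes forces a larger total amplitude on its neighbours. The amplitudes in a column of $G$ must then have a tail lighter than the Cauchy tail. Second, by Eq. (4), varying a single $\varepsilon_x$ produces a Cauchy tail, which is cut off only when the resonance at $x$ changes the size of $G$ throughout the system. The two facts are compatible only if $\phi_x$ has mean amplitude of order one, which means $T_x'\gtrsim N$.

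Below, $C$ and $c$ denote positive constants that may depend on the fixed parameters but not on $N$.

## 4 Analytical study of regular graphs

### 4.1 The range of disorder

Take a $d$-regular graph with $|V_{xy}|=1$ on the edges and $J_x=[-w,w]$. Condition (a) holds for some $\delta$ whenever

$$w+|E|<d-2k.$$

For $k$ close to one this range is nonempty for every $d\ge3$. For condition (b), integration gives

$$M_\eta(E)=\frac dw\Big(1+\ln\frac{\sqrt{w^2-E^2}}{\eta}\Big),\qquad|E|\le w-\eta. \tag{9}$$

This is the direct count $M=d/w$, enhanced by Anderson's logarithm [1].

**Corollary 2.** *In this setting, assume (G2) and (G3) with $k=d^{o(1)}$, and fix $0<\theta<1$. For all large $d$ and every $0<w\le\theta d\ln d$, there is a window $I$ with $\nu(I)\ge\theta-o_d(1)$ and $\bar S_I\ge\ln N-C$.*

*Proof.* For $w\le d/4$, take $I=[-d/2,d/2]$ and apply (a) with $W=3d/4$. For larger $w$, take $I=[-\theta w,\theta w]$. At fixed $\delta$ we have $\eta=d^{o(1)}$, so Eq. (9) gives $M_\eta\ge(1-o_d(1))/\theta$, and (b) holds for small $\delta$.

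The spectral measure of site $x$ has mean $\varepsilon_x$ and variance $d$. Chebyshev's inequality therefore gives the bound on $\nu(I)$ in both cases. ∎

The range is optimal up to a factor $e$. This follows from the fractional moment bound with Schenker's choice of exponent [13], which we recall because Sec. 5 also uses it. For $y\ne x$,

$$\phi_x(y)=-\sum_zV_{xz}\,G^{(x)}_{zz}\,\phi^{(x)}_z(y),$$

where $\phi_z^{(x)}$ refers to the reduced system and does not depend on $\varepsilon_z$. Averaging over $\varepsilon_z$ and iterating gives, for any $V$ and $0<s<1$,

$$\big\langle|\phi_x(y)|^s\big\rangle\le\sum_{\substack{\text{self-avoiding}\\ \text{paths }x\to y}}\ \prod_{\text{steps }zz'}\frac{|V_{zz'}|^s}{(1-s)w^s}. \tag{10}$$

Choose $s=1-1/\ln w$, with $w>e$. If $q=ed\ln w/w<1$, then $\langle(T_x')^{s/2}\rangle\le1/(1-q)$. Jensen's inequality and Eq. (5) give $\bar S_I\le C|I|/\nu(I)$. Hence, for $w\ge(e+o(1))\,d\ln d$, the mean entropy is bounded in every bounded window holding a positive fraction of the levels.

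### 4.2 Comparison with the self-consistent criterion

Let $S_{\rm sc}$ be the entropy predicted by the self-consistent criterion of Ref. [2]. We pool the samples over the levels $n$, as in their numerical procedure, and over the removed site $x$. Appendix A recalls the definition and proves the following.

**Proposition 3.** *Let $J_x=[-w,w]$. Suppose that Theorem 1 applies to $I=[-w/2,w/2]$ and that $\nu(I)\ge\nu_0>0$. Then $|S_{\rm sc}-\bar S_I|\le C$ for every $N$.*

On these graphs the criterion therefore predicts the support set dimension $S/\ln N$ with an error $O(1/\ln N)$. A better ansatz for the head of the wave function can gain at most a bounded term in the entropy.

## 5 Resonance counting on other expanders

Interference is known to localize the states of a complete graph with equal hoppings [14]. The effect survives when such graphs are joined into an expander, so Theorem 1 needs the restriction on shared neighbours.

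**Proposition 4.** *There are absolute constants $w_0$ and $C_0$ with the following property. For every large $d$ there are arbitrarily large $d$-regular graphs, satisfying (G3) with $h=h(d)>0$, such that for unit hopping, $J_x=[-w_0,w_0]$ and $I=[-w_0/2,w_0/2]$,*

$$M=d/w_0,\qquad\nu(I)\ge1/4,\qquad\bar S_I\le C_0.$$

*Proof.* Start with a 4-regular expander. Replace each vertex by a block: a complete graph on $d+1$ sites with two disjoint edges deleted. Call the four endpoints of the deleted edges ports, and attach one original edge to each port. The result is $d$-regular.

A set with $b$ boundary edges splits at most $b$ blocks. It therefore differs from a union of blocks in at most $b(d+1)$ sites, and (G3) follows from the expansion of the original graph. The matrix $V+\mathbb 1$ has rank at most $5N/(d+1)$. For $w\ge4$, interlacing gives $\nu(I)\ge\frac12-\frac{10}{d+1}$.

*Reduction to the ports.* Fix $E\in I$ and a site $x$, and treat $x$ as a port too. At any other site $z$ of a block $Q$, put $\omega_z=\varepsilon_z-1-E$. The equation for $\phi=\phi_x$ at these sites gives

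$$\phi(z)=-\frac{\gamma_Q}{\omega_z}\sum_{\text{ports }y\in Q}\phi(y),\qquad\gamma_Q=\Big(1+\sum_z\frac1{\omega_z}\Big)^{-1}.$$

Let $R_Q=|\gamma_Q|(\sum_z\omega_z^{-2})^{1/2}$. Then

$$\sqrt{T_x'}\le\sum_{\text{ports }y}(1+R_{Q(y)})\,|\phi(y)|.$$

Since $|\omega_z|\le2w$, we have $|\gamma_Q|\le R_Q$ once $d\ge4w^2+4$. Eliminating the non-port sites leaves a model on the ports with degree at most five. Its hopping has modulus at most $1+R_Q$ within $Q$ and equals one between blocks. These hoppings and the induced energy shifts do not depend on the port energies.

*Moments of $R_Q$.* Order $|\omega_1|\le|\omega_2|\le\cdots$. Then

$$R_Q=\frac{\Xi^{1/2}}{|1+a\omega_1|},\qquad\Xi=\sum_i\frac{\omega_1^2}{\omega_i^2},\qquad a=1+\sum_{i\ge2}\frac1{\omega_i}.$$

The density of $|\omega_z|$ lies between $1/(2w)$ and $1/w$ on an interval starting at zero. So $|\omega_1/\omega_i|$ is at most twice the corresponding ratio of uniform order statistics, whose second moment is $2/(i(i+1))$. Hence $\langle\Xi\rangle\le8$.

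Given the other variables, $\omega_1$ is uniform on a subinterval of $[-|\omega_2|,|\omega_2|]$ of length at least $|\omega_2|$. For $t\le1/2$, the event $|1+a\omega_1|<t$ requires $|a\omega_2|\ge1/2$, so its probability is at most $4t$. By Cauchy–Schwarz, $\langle(1+R_Q)^{1/4}\rangle\le C_1$ with $C_1$ absolute.

*Summing the paths.* Apply Eq. (10) to the ports with $s=1/20$. A path of length $\ell$ visits at most $\ell+1$ blocks and takes at most four steps within each. The $R_Q$ are independent, so

$$\big\langle(T_x')^{s/2}\big\rangle\le\sum_{\ell\ge0}\Big(\frac5{(1-s)w^s}\Big)^{\ell}C_1^{\ell+1}\le2C_1$$

for a large absolute $w=w_0$. Jensen's inequality and Eq. (5) finish the proof. ∎

## 6 Microscopic approach to the resonance condition

We now prove Theorem 1. Fix $E\in I$, and use the normalized norms $\|\phi\|_p=(N^{-1}\sum_x|\phi(x)|^p)^{1/p}$.

For $1<p<2$, let $\Lambda_0\ge1$ be the smallest number such that

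$$\|\phi\|_p\le\Lambda_0\big(\|\phi\|_1+\|(H-E)\phi\|_p\big) \tag{11}$$

whenever $(H-E)\phi$ is supported on at most one site. Always $\Lambda_0\le N$. Let $\Lambda_x$ be the supremum of $\Lambda_0$ over $\varepsilon_x\in J_x$, with the other energies fixed, and let $\Lambda=\max_x\Lambda_x$. The next statement makes the light tail of Sec. 3 precise.

**Proposition 5.** *Assume (G1), (G2) and either (a) or (b). There is $p\in(1,2)$, depending only on the parameters, for which every moment of $\Lambda$ is bounded uniformly in $N$.*

We prove it in Secs. 6.1 and 6.2, and deduce the theorem in Secs. 6.3 and 6.4.

### 6.1 Light tails from counting

The following lemma is a weighted form of the argument by which lossless expanders nearly preserve the $\ell^1$ and $\ell^p$ norms of sparse vectors [15].

**Lemma 6.** *Assume (G1) and (G2). Let $\eta>0$ and $\mu>1+2k/\eta$. Suppose that weights $0<\pi_x\le1$ and $u_y\ge0$ satisfy, for all $x$ and $y$,*

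$$u_y|\varepsilon_y-E|\le\pi_y,\qquad u_y\le\frac{\pi_x}\eta\ \text{ if }x\sim y,\qquad\sum_y|V_{xy}|u_y\ge\mu\pi_x. \tag{12}$$

*Then there are $p\in(1,2)$ and $C$, depending only on $d,k,\alpha,\eta,\mu$, such that for every $\phi$,*

$$\|\pi\phi\|_p\le C\big(\|\phi\|_1+\|u\,(H-E)\phi\|_p\big).$$

*Proof.* Put $f=\pi|\phi|$ and $r=(H-E)\phi$. Order the sites by decreasing $f$, and let $\ell(y)$ be the first neighbour of $y$ in this order. The equation at $y$ bounds the contribution of $\ell(y)$ by the sum of the moduli of all other terms. Multiplying by $u_y$ and using Eq. (12), we get

$$\sum_{x\sim y}\frac{|V_{xy}|u_y}{\pi_x}f_x\le f_y+u_y|r_y|+\frac2\eta\sum_{x\sim y,\ x\ne\ell(y)}f_x.$$

Raise this to the power $p$ and sum over $y$. On the left, use $(\sum a_i)^p\ge\sum a_i^p$ and then $\sum_y(|V_{xy}|u_y/\pi_x)^p\ge d^{1-p}\mu^p$. The right side has at most $d+1$ terms, so convexity gives

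$$\frac{\mu^p}{[d(d+1)]^{p-1}}\sum_xf_x^p\le\sum_xf_x^p+\sum_y|u_yr_y|^p+\Big(\frac2\eta\Big)^p\sum_xc_xf_x^p, \tag{13}$$

where $c_x$ counts the neighbours $y$ of $x$ with $\ell(y)\ne x$.

For an initial segment $Z$ of the order, $\sum_{x\in Z}c_x=\sum_{x\in Z}\deg x-|\Gamma(Z)|$. By (G2) and summation by parts, the first $\lfloor\alpha N\rfloor$ sites contribute at most $k\sum_xf_x^p$ to the last sum. Every later site has $f_x\le\|\phi\|_1/\alpha$. Thus

$$\sum_xc_xf_x^p\le k\sum_xf_x^p+dN\big(\|\phi\|_1/\alpha\big)^p.$$

Since $\mu>1+2k/\eta$, for $p$ close enough to one the terms $\sum_xf_x^p$ on the right of Eq. (13) can be absorbed on the left. ∎

Under (a), take $\pi_x=1$, $u_y=1/W$, $\eta=W$ and $\mu=1+2k/W+\delta$. Then Eq. (12) holds for every configuration, so $\Lambda\le C$. This proves Proposition 5 in case (a).

### 6.2 Sites with too few resonances

Under (b), the count exceeds one only on average. We give small weights to the regions where it falls short, using a peeling procedure like that for expander codes [16].

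*Poor sites form small clusters.* Let $g_y=1/\max\{|\varepsilon_y-E|,\eta\}$. Call $x$ poor if $\sum_y|V_{xy}|g_y<1+\delta/2$.

Given $|Z|\le\alpha N$, assign each $y\in\Gamma(Z)$ to one neighbour $x(y)\in Z$. By (G2), this discards at most $k|Z|$ pairs $(x,y)$. The sum $\sum_y|V_{x(y)y}|g_y$ has independent terms in $[0,1/\eta]$, and its mean is at least $(1+\delta-k/\eta)|Z|\ge(1+3\delta/4)|Z|$. If all of $Z$ is poor, the sum is below $(1+\delta/2)|Z|$. Chernoff's bound gives this event probability at most $\exp(-\eta\delta^2|Z|/56)$.

A cluster is a set connected by steps of graph distance at most two. Call it heavy if at least half of its sites are poor. At most $(ed^2)^n$ clusters of size $n$ contain a given site. Hence, for $n\le\alpha N$,

$$\mathbb P(x\text{ lies in a heavy cluster of size }n)\le(2ed^2)^ne^{-\eta\delta^2n/112}\le e^{-n}. \tag{14}$$

Put $n_*=\lfloor\alpha N/d^2\rfloor$. We may assume $n_*\ge1$, since $\Lambda\le N$. Let $\mathcal E$ be the event that no heavy cluster has size in $[n_*,\alpha N]$. Its complement has probability at most $2Ne^{-n_*}$, and so contributes a bounded amount to each moment of $\Lambda$. We now work on $\mathcal E$.

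*Peeling.* Say that $Z$ blocks the edge from $x$ to $y$ if $y\in Z$ or $y$ has a neighbour in $Z\setminus\{x\}$. Say that $Z$ crowds $x$ if it blocks more than $m=4k+2$ edges from $x$. We claim that

$$\text{a set with }|Z|\le\alpha N\text{ crowds at most half of its own sites.} \tag{15}$$

Indeed, by (G2), at most $2k|Z|$ edges from $Z$ end at a site with two or more neighbours in $Z$. At most $|Z|$ further edges from $Z$ end in $Z$. So at most $m|Z|/2$ edges from $Z$ are blocked.

Start from the poor sites and add crowded sites one at a time, until none remains outside. Call the result $Z_1$. An added site stays crowded by its own maximal cluster. By Eq. (15), every maximal cluster of size at most $\alpha N$ that appears in this process is therefore heavy.

Initially all maximal clusters are smaller than $n_*$, since a larger one would contain a poor cluster of size $n_*$. One addition merges at most $d^2$ clusters. The merged cluster has size at most $\alpha N$, so it is heavy and again smaller than $n_*$. By induction, all maximal clusters of $Z_1$ are heavy and smaller than $n_*$.

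Let $Z_{j+1}$ consist of the sites of $Z_j$ that are crowded by $Z_j$. Define the depth $j(x)$ as the largest $j$ with $x\in Z_j$, and as zero outside $Z_1$. Applying Eq. (15) within the maximal cluster of $Z_1$ containing $x$, of size $n_x$, gives $j(x)\le1+\log_2n_x$.

*The weights.* With $\kappa=\min\{1,\eta/W\}$, put

$$\pi_x=\kappa^{j(x)},\qquad u_y=\min\Big\{\frac{\pi_y}{|\varepsilon_y-E|},\ \min_{z\sim y}\frac{\pi_z}\eta\Big\}.$$

The first two conditions in Eq. (12) hold by definition. For the third, there are two cases.

- If $j(x)=0$, then $x$ is neither poor nor crowded by $Z_1$. Every unblocked neighbour has $u_y=g_y$, so $\sum_y|V_{xy}|u_y\ge1+\delta/2-m/\eta$.
- If $j(x)=j\ge1$, then $x$ is not crowded by $Z_j$. An unblocked neighbour $y$, and all its neighbours other than $x$, have depth at most $j-1$. Hence $u_y=\pi_x/\eta$. Since $\sum_y|V_{xy}|/\eta\ge M_\eta$, we get $\sum_y|V_{xy}|u_y\ge(1+\delta-m/\eta)\pi_x$.

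Now change one on-site energy, and let $\phi$ solve the modified eigenvalue equation away from one site. Then $(H-E)\phi$ is supported on at most two sites. Setting $u=0$ there costs at most $2\pi_x/\eta$ in the sums above. Because $(m+2)/\eta<\delta/4$, Lemma 6 applies with $\mu=1+\delta/4>1+2k/\eta$. It gives $\|\pi\phi\|_{p_0}\le C\|\phi\|_1$ for some $p_0>1$.

Take $1<p<p_0$ and $1/q=1/p-1/p_0$. Hölder's inequality gives $\Lambda\le C\|1/\pi\|_q$ on $\mathcal E$. Each $1/\pi_x$ is either one or at most a fixed power of $2n_x$, so Eq. (14) bounds all its moments on $\mathcal E$. This proves Proposition 5. ∎

### 6.3 Comparing the sites

Fix $p$ from Proposition 5, and define

$$B_x=\|Ge_x\|_1,\qquad B=\frac1N\sum_xB_x,\qquad\tilde B=B+N^{-1/p}.$$

Since $G$ is symmetric, the vector $(B_x)_x$ is the average over $y$ of the vectors $|Ge_y|$. Minkowski's inequality and Eq. (11) give

$$\Big(\frac1N\sum_xB_x^p\Big)^{1/p}\le\Lambda_0\tilde B. \tag{16}$$

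We also need to know that $B_x$ is rarely much smaller than $B$. This is the only use of (G3).

**Lemma 7.** *Under the hypotheses of Theorem 1,*

$$\frac1N\sum_x\big\langle\mathbf 1\{B>N^{-1/p}\}\ln_+(B/B_x)\big\rangle\le C.$$

*Proof.* Call a random variable $X$ tame if $\langle\ln_+^2|X|\rangle\le C$. Sums and products of boundedly many tame variables are tame, and so is $1/(\varepsilon_y-r)$ whenever $r$ is independent of $\varepsilon_y$.

By Eq. (4), diagonal resolvent entries are tame. So are off-diagonal ones, because $G_{xy}^2=G_{yy}(G_{xx}-G^{(y)}_{xx})$. The same holds for all principal submatrices. In particular, $T_y-\varepsilon_y$ is tame.

Fix an edge $x\sim y$. We first show that $1/\phi_y(x)$ is tame. On the neighbours of $y$, block inversion writes $G^{(y)}$ as $(\operatorname{diag}(\varepsilon_z-E)+\Sigma)^{-1}$, where $\Sigma$ has tame entries independent of these $\varepsilon_z$. By Cramer's rule, $\phi_y(x)=-P/Q$, where $Q$ is tame.

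The numerator $P$ is affine in each $\varepsilon_z$ with $z\sim y$, $z\ne x$, and the coefficient of their product is $V_{xy}$. Factoring out one variable at a time gives $P=V_{xy}\prod_z(\varepsilon_z-r_z)$ almost surely, with $r_z$ independent of $\varepsilon_z$. Thus $1/P$ is tame, and so is $1/\phi_y(x)$.

Next, Eq. (4) gives

$$\frac{B_x}{B_y}=\frac{\|(\varepsilon_y-T_y)G^{(y)}e_x+\phi_y(x)\phi_y\|_1}{\|\phi_y\|_1}\ge\big|a(\varepsilon_y-T_y)+\phi_y(x)\big|.$$

The inequality comes from pairing with $\operatorname{sgn}\phi_y$, and $a$ is independent of $\varepsilon_y$. If $a=0$, then $B_y/B_x\le1/|\phi_y(x)|$. Otherwise, let $r$ be the root in $\varepsilon_y$ of the last expression. Then

$$\frac{B_y}{B_x}\le\frac1{|\phi_y(x)|}\Big(1+\frac{|T_y-\varepsilon_y|}{|\varepsilon_y-r|}\Big).$$

Hence $B_y/B_x$ is tame, and by symmetry $\langle\ln^2(B_x/B_y)\rangle\le C$.

Let $L$ be a median of the numbers $\ln B_x$. Integrating (G3) over their level sets gives

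$$\Delta:=\frac1N\sum_x|\ln B_x-L|\le\frac1{hN}\sum_{\text{edges }xy}|\ln B_x-\ln B_y|,$$

so $\langle\Delta^2\rangle\le C$.

If $B>N^{-1/p}$, Eq. (16) and Hölder's inequality show that a fraction at least $(4\Lambda)^{-p'}$ of the sites has $B_x\ge B/2$, where $p'=p/(p-1)$. Therefore $\ln(B/2)-L\le(4\Lambda)^{p'}\Delta$, and

$$\frac1N\sum_x\ln_+(B/B_x)\le\ln2+\big[1+(4\Lambda)^{p'}\big]\Delta.$$

Cauchy–Schwarz and Proposition 5 finish the proof. ∎

### 6.4 Cauchy tails from site addition

Define

$$b_x=\|\phi_x\|_1,\qquad\beta_x=N^{-2}\sum_{y,z}|G^{(x)}_{yz}|+N^{-1/p}.$$

Like $\chi_x$ and $\Lambda_x$, these do not depend on $\varepsilon_x$. Equation (4) gives

$$B_x=|G_{xx}|\,b_x,\qquad|\tilde B-\beta_x|\le|G_{xx}|\,b_x^2, \tag{17}$$

and hence

$$\frac{B_x}{\tilde B}\ge\frac{b_x}{|\varepsilon_x-T_x|\,\beta_x+b_x^2}.$$

This is a rigorous counterpart of the head-and-tail profile of Ref. [2].

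Put $\sigma_x=\min\{w,b_x^2/\beta_x\}$. If $\chi_x=1$, the resonance $|\varepsilon_x-T_x|\le\sigma_x$ has conditional probability at least $\sigma_x/(2w)$. On that event, $B_x/\tilde B\ge1/(2b_x)$. Equation (16) implies $N^{-1}\sum_x(B_x/(\Lambda_x\tilde B))^p\le1$. Averaging the term $x$ first over $\varepsilon_x$, we obtain

$$\frac1N\sum_x\langle Y_x\rangle\le1,\qquad Y_x=\chi_x\,\frac{\sigma_x}{2w}\,(2\Lambda_xb_x)^{-p}. \tag{18}$$

Now restrict to the event $\chi_x=1$, $b_x\le1$. There,

$$b_x^{1-p}=2w\,(2\Lambda_x)^p\,Y_x\,\max\{b_x/w,\ \beta_x/b_x\},$$

and taking logarithms gives

$$(p-1)\ln\frac1{b_x}\le C+Y_x+p\ln\Lambda+\ln_+\frac{\beta_x}{b_x}. \tag{19}$$

It remains to bound the last term. By Eq. (17), $\beta_x/b_x\le|G_{xx}|+\tilde B/b_x$, and there are two cases.

- If $B>N^{-1/p}$, then $\tilde B/b_x\le2|G_{xx}|\,B/B_x$, which Lemma 7 controls.
- If $B\le N^{-1/p}$, note that $\phi_x$ is an exact eigenvector for the admissible value $\varepsilon_x=T_x$. Since $\phi_x(x)=1$, Eq. (11) gives $N^{-1/p}\le\|\phi_x\|_p\le\Lambda b_x$. Thus $\tilde B/b_x\le2\Lambda$.

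Average Eq. (19) over $x$ and the disorder. Equation (18), Proposition 5, Lemma 7 and the tameness of $G_{xx}$ give $N^{-1}\sum_x\langle\chi_x\ln_+(1/b_x)\rangle\le C$. By Cauchy–Schwarz, $T_x'\ge Nb_x^2$, so

$$\frac1N\sum_x\big\langle\chi_x\ln_+(N/T_x')\big\rangle\le C \tag{20}$$

uniformly in $E\in I$. Inserting this in Eq. (5) gives Eq. (7) and proves Theorem 1. ∎

## 7 Conclusion

The bare resonance count can be far more informative than Eq. (1) suggests, or far less, depending on how many neighbours the sites share. The table summarizes the results for unit hopping, large degree $d$ and box disorder, in the energy windows specified above.

| Graph | Direct count $M=d/w$ | Mean entropy |
|---|---|---|
| Expander with $k=d^{o(1)}$ | $M\ge(1+o(1))/\ln d$ | $\ln N-O(1)$ |
| Any $d$-regular graph | $M\le(1-o(1))/(e\ln d)$ | $O(1)$ |
| Block expander of Sec. 5 | Arbitrarily large | At most an absolute constant |

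Several questions remain open. We have not closed the factor $e$ between the first two rows, and the value for the tree lies between them. The constant in Theorem 1 is far too large to be useful at the sizes accessible to exact diagonalization. The theorem says nothing about level statistics or about rare localized states.

Finally, the Bernoulli Rosenzweig–Porter model of Ref. [2] has isolated sites and unbounded degrees, so it is not covered. Neither are all Ramanujan graphs known to meet our conditions. Extending the result to them would require control of the interference at shared neighbours, which we have treated only in the worst case.

## A The self-consistent entropy

Here the average also includes a uniformly chosen removed site. Put $X_n=v_n^2/(E_n-\varepsilon_x)^2$. Let $\Omega_{\rm sc}$ and $C_{\rm h}$ be the volume and weight of the head in Ref. [2], and let $t=C_{\rm h}/\Omega_{\rm sc}$. With the tail average normalized as in their numerical procedure, their equations read

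$$\Omega_{\rm sc}=1+\big\langle\#\{n:X_n>t\}\big\rangle,\qquad t+\Big\langle\sum_n\min\{X_n,t\}\Big\rangle=1. \tag{A.1}$$

The predicted entropy is

$$S_{\rm sc}=C_{\rm h}\big[\mathcal H(\Omega_{\rm sc}/2)-\mathcal H(1/2)-\ln C_{\rm h}\big]-\Big\langle\sum_{X_n\le t}X_n\ln X_n\Big\rangle,$$

where $\mathcal H$ is the harmonic number. This equals $N\langle-\xi\ln\xi\rangle$ for a random occupation $\xi$ with mean $1/N$, so $S_{\rm sc}\le\ln N$ by Jensen's inequality. Also $\mathcal H(\Omega_{\rm sc}/2)-\mathcal H(1/2)\ge\ln\Omega_{\rm sc}-1$, so $S_{\rm sc}\ge\ln(1/t)-1$. In view of Eq. (8), Proposition 3 follows once we show that $t\le C/N$ for large $N$.

By Eq. (5), $\int_I\langle\chi_x\rangle\,dE\ge2w\nu_0$. Equation (20) and Markov's inequality then show that, for small $c$, the energies in $I$ with $T_x'\ge2cN$ have mean measure at least $w\nu_0$. For $E\in I$, the levels with $|E_n|>w$ contribute at most $4d/w^2$ to $T_x'$. With $U=\sum_{|E_n|\le w}|v_n|$, it follows for large $N$ that

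$$w\nu_0\le\Big\langle\sum_{|E_n|\le w}\int dE\,\min\Big\{1,\frac{v_n^2}{cN(E-E_n)^2}\Big\}\Big\rangle=\frac{4\langle U\rangle}{\sqrt{cN}}.$$

For $|E_n|\le w$, the average of $\min\{X_n,t\}$ over $\varepsilon_x$ is at least

$$\frac1{2w}\min\{|v_n|\sqrt t,\ wt\}\ge\frac1{2w}\Big(|v_n|\sqrt t-\frac{v_n^2}w\Big).$$

Since $\sum_nv_n^2\le d$, Eq. (A.1) gives $\sqrt t\,\langle U\rangle\le2w+d/w$. Combining the two bounds on $\langle U\rangle$ gives $t\le C/N$. ∎
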